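# Near-Optimal Coverage of Positive Lipschitz Time-Varying Densities by Large Swarms with No Excess Control Effort

Claude

*Autonomous unpublished manuscript*

**Abstract.** Time-varying optimal transport coverage asks $N$ agents to minimize, at each instant, their Wasserstein distance from a moving density. In dimension $d\ge2$, the existing controllers for this problem track stationarity conditions and give no bound on the distance itself. We consider targets on a compact convex domain that lie between two positive constants and have a known velocity field. We construct a causal law, including an initial deployment, that keeps the error of order $N^{-1/d}$ for all time. At almost every instant, its root-mean-square speed is at most that of the target. If the densities are also uniformly Lipschitz in space and $N$ is large, the error is within a factor $1+\varepsilon$ of the global minimum at every instant. The threshold on $N$ depends neither on the horizon nor on the velocity field. Without bounds on the density, we show that the infimum of the factors achievable for all $N$ is exactly $\sqrt2$.

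## 1. Introduction

Coverage control moves a group of agents so that they represent a prescribed spatial density. Cortés et al. [4] treated fixed densities through centroidal Voronoi tessellations, and Lee et al. [12] added feedforward terms for moving ones. Inoue et al. [9] replaced the Voronoi cost by the Wasserstein distance between the agents and the target.

Napolitano and di Bernardo [15] posed the time-varying version of the latter problem. Their centralized controller drives the first-order optimality residuals to zero, provided a sensitivity matrix stays invertible. On an interval, this yields the global minimizer. In higher dimension it leaves two questions open. Stationary configurations can have an error that does not vanish as $N\to\infty$ [13, Remark 2], so can the agents stay near the *global* minimum? If so, how much motion does this require?

Related work does not settle these questions. Keene et al. [10] transport a static Voronoi solution by a known diffeomorphism, assuming bounded deformation. Després and Geshkovski [6] add a Lloyd correction to particles advected by a planar Lipschitz field. They obtain Wasserstein convergence on finite horizons at the rate $h^{1/4}$, where $h$ is the mesh size. Convergence rates for mean field control are studied in [14], and the static asymptotics of the minimal error in [16].

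This paper answers both questions for large swarms. The target is assumed to lie between two positive constants on a convex domain, with a known velocity field. The contributions are:

1. a causal law with error $O(N^{-1/d})$ for all time, whose root-mean-square speed never exceeds that of the target;
2. a proof that, for uniformly Lipschitz densities and large $N$, this law is within a factor $1+\varepsilon$ of the global minimum at every instant;
3. the sharp factor $\sqrt2$ that replaces $1$ when the density bounds are dropped.

In [15, Remark 1], instantaneous minimization is contrasted with the Benamou–Brenier criterion [2]. Our results show that both can be met at once as $N\to\infty$.

Two ingredients are classical: mollification lowers kinetic energy [1, Ch. 8], and particle methods use remeshing that conserves moments [5]. We show that the energy saved by the first pays for the second at every instant.

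Sec. 2 collects preliminaries and Sec. 3 states the problem. Sec. 4 constructs and analyzes the law, Sec. 5 treats arbitrary densities, and Sec. 6 concludes. Two lemmas are proved in the appendices.

## 2. Background

We identify measures with their densities. Open balls are $B(x,r)$, and $|\cdot|$ denotes the Euclidean norm, the operator norm or Lebesgue measure. For $\mathbf p=(\mathbf p_1,\dots,\mathbf p_N)$, set
$$\|\mathbf p\|_N^2=\frac1N\sum_i|\mathbf p_i|^2,\qquad \mu_{\mathbf p}=\frac1N\sum_i\delta_{\mathbf p_i},\qquad h=N^{-1/d}.$$
The distance $\mathcal W_2$ uses the cost $|x-y|^2$, which is twice the cost in [15]. The distance $\mathcal W_\infty\ge\mathcal W_2$ minimizes the largest displacement.

If $A$ is convex, $x\in A$ and $\Delta\ge\max(r,\operatorname{diam}A)$, then shrinking $A$ toward $x$ gives
$$|A\cap B(x,r)|\ge(r/\Delta)^d|A|.\tag{1}$$

### 2.1 Semi-discrete Optimal Transport

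A *piece* is a nonnegative measure $\pi$ of mass $1/N$. Its diameter is that of its support. Its barycenter and variance are
$$\mathbf b=N\int x\,d\pi,\qquad \operatorname{Var}\pi=\int|x-\mathbf b|^2d\pi=\frac N2\iint|x-x'|^2\,d\pi\,d\pi .$$
A $\lambda$-Lipschitz map multiplies the variance by at most $\lambda^2$.

A *partition* of a measure $\nu$ writes it as a sum of pieces. For every partition $\pi_1,\dots,\pi_N$ of a probability measure,
$$\mathcal W_2^2(\mu_{\mathbf p},\nu)\le\sum_i\operatorname{Var}\pi_i+\|\mathbf p-\mathbf b\|_N^2,\tag{2}$$
with equality for the partition given by an optimal plan. If $\nu$ has a density and the positions are distinct, that partition consists of the restrictions of $\nu$ to Laguerre cells.

**Lemma 1 (Grouping).** *Let $A\subset\mathbb R^d$ be compact and connected. Let $\omega$ be a finite measure whose mass is a multiple of $1/N$, with $\omega(B(x,r))\ge1/N$ for all $x\in A$. Then $\omega$ has a partition in which any two points $x,x'$ in the support of one piece satisfy*
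$$|x-x'|\le\operatorname{dist}(x,A)+\operatorname{dist}(x',A)+12r.$$

*Proof.* Take a maximal $2r$-separated set of sites in $A$, with their Voronoi cells in $\mathbb R^d$. Each cell has mass at least $1/N$. Every point $x$ of a cell lies within $\operatorname{dist}(x,A)+2r$ of its site.

Join sites at distance at most $4r$. This graph is connected because $A$ is. Choose a rooted spanning tree and process it from the leaves. Each non-root site passes to its parent less than $1/N$ of the mass of *its own cell*, so that the total it retains is a multiple of $1/N$. The root then also holds a multiple of $1/N$. Divide each holding into pieces. Each piece draws on cells whose sites are at most $8r$ apart. $\square$

**Lemma 2 (Knothe map [11]).** *Let $\varrho$ be a $\lambda$-Lipschitz probability density on $[0,1]^d$, with $\lambda$ below a dimensional threshold. There is a homeomorphism $\mathcal T$ of the cube that fixes the origin and sends Lebesgue measure to $\varrho$. Both $\mathcal T-\mathrm{id}$ and $\mathcal T^{-1}-\mathrm{id}$ are $C_d\lambda$-Lipschitz.*

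*Proof.* Let $\varrho_j$ be the marginal of the first $j$ coordinates, with $\varrho_0=1$. Define the $j$th component of $\mathcal T^{-1}$ by integrating $\varrho_j/\varrho_{j-1}$ in the $j$th variable from $0$ to $x_j$. Each such ratio is $C_d\lambda$-Lipschitz and within $C_d\lambda$ of $1$. This proves the bound for $\mathcal T^{-1}$, and inversion gives the bound for $\mathcal T$. $\square$

### 2.2 Coverage Control

The best error attainable for a fixed target $\nu$ is
$$e_N(\nu)=\min_{\mathbf p}\mathcal W_2(\mu_{\mathbf p},\nu).$$
By (2), $e_N(\nu)^2$ is the least total variance of a partition of $\nu$. A minimizer consists of the barycenters of its optimal partition.

For the uniform measure $U$ on $[0,1]^d$, put
$$\kappa_d=\inf_{k\ge1}k^{2/d}e_k(U)^2 .$$
This constant is positive [16, Theorem 1.1]. In the plane it is the hexagonal constant $5/(18\sqrt3)$; see [16, Theorem 1.3] and [7].

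## 3. Modeling and Problem Statement

Let $d\ge2$, and let $\Omega\subset\mathbb R^d$ be compact and convex with nonempty interior. As in [15], the agents move in $\mathbb R^d$ according to $\dot{\mathbf p}_i=\mathbf u_i$. We write $\mu_t=\mu_{\mathbf p(t)}$.

The target is a weakly continuous family of probability densities $\bar\rho_t$ on $\Omega$, $t\ge0$. It satisfies
$$\partial_t\bar\rho+\nabla\cdot(\bar\rho v)=0\tag{3}$$
in distributions on $(0,\infty)\times\mathbb R^d$. Here $v$ is a Borel field, and $\|v_t\|:=(\int|v_t|^2\bar\rho_t)^{1/2}$ is integrable on bounded time intervals. No spatial regularity of $v$ is required.

**Assumption 1.** There are constants $0<m\le M$ with $m\le\bar\rho_t\le M$ on $\Omega$ for all $t$.

**Assumption 2.** Every $\bar\rho_t$ is $L$-Lipschitz on $\Omega$.

Constants $c,C>0$ depend only on $\Omega,m,M$. Constants $C_L$ may also depend on $L$.

A *causal law* produces a locally absolutely continuous trajectory whose restriction to $[0,t]$ depends only on $(\bar\rho_s,v_s)_{s\le t}$. It also chooses $\mathbf p(0)$; Remark 2 treats prescribed initial positions. We seek a causal law that keeps $\mathcal W_2(\mu_t,\bar\rho_t)$ close to $e_N(\bar\rho_t)$ with small effort $\|\mathbf u(t)\|_N$.

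**Remark 1.** Among the fields satisfying (3) there is a minimal one, for which $\|v_t\|$ is almost everywhere the metric speed of the target in $\mathcal W_2$ [1, Theorem 8.3.1]. Under Assumption 1, if $\partial_t\bar\rho$ is bounded, this field is $\nabla\psi_t$, where $-\nabla\cdot(\bar\rho_t\nabla\psi_t)=\partial_t\bar\rho_t$ with no boundary flux. It is therefore determined by the data $\bar\rho,\partial_t\bar\rho$ used in [15].

## 4. Time-varying Transport and Repair Strategy

**Theorem 1 (Near-optimal tracking with no excess effort).** *Let Assumption 1 hold and fix $\varepsilon>0$. For every $N$ there is a causal law with the following properties.*

*(a) $\|\mathbf u(t)\|_N\le\|v_t\|$ for almost every $t\ge0$.*

*(b) $\mathcal W_\infty(\mu_t,\bar\rho_t)\le C_\varepsilon N^{-1/d}$ for every $t\ge0$, where $C_\varepsilon$ depends only on $\Omega,m,M,\varepsilon$.*

*(c) If Assumption 2 also holds and $N\ge N_0(\Omega,m,M,L,\varepsilon)$, then*
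$$\mathcal W_2(\mu_t,\bar\rho_t)\le(1+\varepsilon)\,e_N(\bar\rho_t)\qquad\text{for every }t\ge0 .$$

Three difficulties arise. First, the flow distorts any good arrangement, and restoring it costs energy. Second, the distortion is uneven in space, so repairs must be local and asynchronous, and the defects they leave must not accumulate. Third, (c) concerns every instant, so only a small fraction of the agents may be under repair at once.

### 4.1 A smoothed reference

We first replace the target by a nearby one that moves more slowly. The saving controls the local strain rate up to the boundary.

**Lemma 3 (Energy reserve).** *Under Assumption 1, for each $0<R\le R_0(d)$ there is a compact convex set $\Omega'$ with $\Omega\subset\Omega'\subset\Omega+B(0,CR)$. On $\Omega'$ there are a probability density $\nu_t$, a field $V_t$ and a continuous function $\gamma_t\ge0$, all determined by $(\bar\rho_t,v_t)$. The pair $(\nu,V)$ is a weakly continuous solution of (3), and:*

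1. *$c\le\nu_t\le C$, $|\nabla\nu_t|\le C/R$, and $\mathcal W_\infty(\nu_t,\bar\rho_t)\le CR$.*
2. *$|\nabla V_t|\le\gamma_t$, and $\gamma_t(x)\le2\gamma_t(y)$ whenever $|x-y|\le R$. Also $|V_t|+\gamma_t\le C(R)\|v_t\|$.*
3. *The energies satisfy*
$$\int|V_t|^2\nu_t+cR^2\int_{\Omega'}\gamma_t^2\le\|v_t\|^2.\tag{4}$$
4. *Under Assumption 2, $\mathcal W_2(\nu_t,\bar\rho_t)\le C_LR^{3/2}$ and $\|\nu_t-\bar\rho_t\|_{L^1}\le C_LR$.*

The proof is in Appendix A.

Extend $V_t$ to $\mathbb R^d$ by composing it with the projection onto $\Omega'$. Its flow consists of homeomorphisms that carry $\nu_0$ to $\nu_t$ [1, Proposition 8.1.8]. Every $\nu_t$ has support $\Omega'$, so the flow preserves $\Omega'$ and $\partial\Omega'$.

A *flow line* is a trajectory $x(\cdot)$ of this flow in $\Omega'$. Its *clock* is
$$\Gamma_x(s,t)=\int_s^t\gamma_\tau(x(\tau))\,d\tau .$$

### 4.2 Proposed solution

**Parameters.** Assume $\varepsilon\le1/20$. Choose $k$ with $k^{2/d}e_k(U)^2\le(1+\varepsilon)\kappa_d$. The *template* is an optimal division of the unit cube into $k$ cells of equal volume.

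Put $\mathcal N(\lambda)=9(9\lambda)^d$ and $K=\lceil\mathcal N(6\sqrt d)\rceil$. For a sufficiently large constant $C_1$, define successively
$$r=C_1k^{1/d}h,\qquad \ell=10\cdot4^{K+1}r,\qquad D=12(K+1)\ell+\frac{\ell^3}{\varepsilon h^2},$$
$$H=20\sqrt d+\Big(\frac{D^2}{\varepsilon h^2}\Big)^{1/d},\qquad \theta=\frac{\varepsilon}{4\mathcal N(2H)},\qquad R=C_1\Big(HD+\frac D\theta+\frac{D^2}h\Big).$$
The numbers $r/h$, $\ell/h$, $D/h$, $R/h$, $H$ and $\theta$ do not depend on $N$.

For the finitely many $N$ with $R>R_0$, let the agents rest in $\Omega$; this gives (a) and (b). For all other $N$, apply Lemma 3.

The controller stores a partition $\pi_1,\dots,\pi_N$ of $\nu_t$, with one piece for each agent. The pieces are carried by the flow and are modified by the following operation.

**Repair at $z\in\Omega'$.** Let $Q=z+[-4D,4D]^d$, and call $B(z,D)$ the *core*. Let $I$ index the pieces whose supports meet $Q$. Their sum $\omega$ agrees with $\nu_t$ on $Q$. Remove these pieces, partition $\omega$ as follows, and assign the new pieces to the agents in $I$ in any order.

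*Case $Q\not\subset\Omega'$.* Apply Lemma 1 with $A=Q\cap\Omega'$. Its hypothesis follows from (1), because $|A|\ge cD^d$.

*Case $Q\subset\Omega'$.* Let $\hat\nu$ be the mean of $\nu_t$ on $Q$, and put $s=(k/(N\hat\nu))^{1/d}$. We have $2\sqrt d\,s\le r$. Lemma 2, rescaled with $\lambda=CD/R$, gives a homeomorphism $\mathcal T$ of $Q$ that sends the constant density $\hat\nu$ to $\nu_t|_Q$. By the choice of $R$,
$$\operatorname{Lip}\mathcal T\le1+\varepsilon,\qquad|\mathcal T-\mathrm{id}|\le s/2,\qquad\nu_t\le(1+\varepsilon)\hat\nu\ \text{ on }Q.\tag{5}$$

Take the concentric cube whose side is the largest multiple of $s$ not exceeding $8D-2s$. Divide it into cubes of side $s$, divide each of these by the template, and apply $\mathcal T$. Each small cube gives $k$ pieces, which together form a *tile* of diameter at most $r$.

Inside $Q$, the remainder of $\omega$ is supported within $2s$ of $\partial Q$ and equals $\nu_t$ within $s/2$ of $\partial Q$. It therefore has mass at least $csr^{d-1}\ge1/N$ in every ball $B(x,r)$ with $x\in\partial Q$. Partition it by Lemma 1 with $A=\partial Q$, which is connected because $d\ge2$.

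**Parents.** In both cases, a new piece supported in $Q$ has diameter at most $14r$. Such a piece has no parent. For any other new piece $P$, take a point of its support farthest from $Q\cap\Omega'$. Choose a removed piece $P'$ whose support contains that point, and call it the *parent* of $P$. Since $P'$ meets $Q$, Lemma 1 gives
$$\operatorname{diam}P\le2\operatorname{diam}P'+14r\tag{6}$$
at the time of the repair.

**Initialization.** Partition $\nu_0$ by Lemma 1 with $A=\Omega'$. These preliminary pieces have no parents. Then repair successively at the points of a maximal $D$-separated subset of $\Omega'$; the cores cover $\Omega'$. Place the agents at the resulting barycenters.

**Schedule.** Number all repairs in order, starting from $1$. Repair $n$ has time $t_n$, cube $Q_n$ and index set $I_n$. Let $z_n(\cdot)$ be the flow line through its center.

- The *age* of a flow line is the advance of its clock since the last repair whose core contained it.
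- A non-initial repair $n$ is *active* while $\Gamma_{z_n}(t_n,t)<\theta$. Initial repairs are never active.
- A point is *free* if its distance from $z_n(t)$ is at least $HD$ for every active $n$.

Whenever some free point has age at least $\varepsilon$, repair at the lexicographically first such point.

**Control.** For $i\in I_n$, let $\mathbf d_i^n$ be the old barycenter of agent $i$ minus its new one. A repair preserves $\omega$, so
$$\sum_{i\in I_n}\mathbf d_i^n=0.\tag{7}$$
The control law is
$$\mathbf u_i(t)=N\int V_t\,d\pi_i-\sum_{n\text{ active},\ i\in I_n}\frac{\gamma_t(z_n(t))}{\theta}\,\mathbf d_i^n .\tag{8}$$
Between repairs its first term equals $\dot{\mathbf b}_i$. Hence
$$\mathbf p_i(t)=\mathbf b_i(t)+\sum_{n\text{ active},\ i\in I_n}\Big(1-\frac{\Gamma_{z_n}(t_n,t)}\theta\Big)\mathbf d_i^n .\tag{9}$$

### 4.3 Closed-loop analysis

Call an interval *short* for a flow line $x$ if the clock of $x$ advances by at most $2\varepsilon$ on it. Call another flow line *nearby* if it comes within $R/2$ of $x$ during that interval. Lemma 3(2) and Grönwall's inequality show that nearby lines stay within $R$ of $x$. They also give the following distortion bound.

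**(D)** *On a short interval, the clock rate of a nearby line is within a factor $2$ of that of $x$. The distance between two nearby lines changes by at most a factor $e^{4\varepsilon}<2$, in either time direction.*

**Lemma 4 (Invariants).** *The schedule is well defined and has finitely many repairs in bounded time. Moreover:*

1. *For $1\le\lambda\le2H$, a short interval for $x$ contains at most $\mathcal N(\lambda)$ repairs with $|z_n(t_n)-x(t_n)|\le\lambda D$.*
2. *No age exceeds $2\varepsilon$.*
3. *Every piece has diameter at most $\ell$ throughout its life.*
4. *Simultaneously active centers are at least $HD/2$ apart, and their index sets are disjoint. While $n$ is active, the pieces indexed by $I_n$ lie within $10\sqrt d\,D$ of $z_n(t)$.*

*Proof.* **Part 1.** Split the interval into at most eight parts on which the clock of $x$ advances by at most $\varepsilon/4$. Let $n<n'$ be two of the counted non-initial repairs in one part. By (D), $\Gamma_{z_{n'}}(t_n,t_{n'})\le\varepsilon/2$. Since $z_{n'}$ has age at least $\varepsilon$ when it is selected, it was outside the core of $n$.

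At the start of that part, these centers are therefore $D/2$-separated and within $2\lambda D$ of $x$. There are at most $(9\lambda)^d$ of them. The initial repairs obey the same bound, which proves part 1.

**Well-posedness.** The same separation shows that only finitely many repairs occur on an interval where $\int\sup\gamma_t\,dt\le\varepsilon/4$. Every bounded interval is a finite union of such intervals.

Between repairs, the age is a minimum of continuous functions defined on open sets of flow lines. It is thus upper semicontinuous. The free set is closed in space-time. Hence the next repair time, if finite, is attained, and the eligible points at that time form a compact set.

**Part 2.** Suppose the age of $x$ exceeds $2\varepsilon$. Let $s_0$ be the time of its last reset. Let $s_1,s_2$ be subsequent times at which its age is $\varepsilon$ and $2\varepsilon$. Then $[s_0,s_2]$ is short.

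Throughout $[s_1,s_2]$, the line $x$ is within $HD$ of an active center. The clock of such a center advances by at least $\varepsilon/2>\theta$ on $[s_0,s_1]$, so its repair began after $s_0$. By (D), that repair began within $2HD$ of $x$. There are at most $\mathcal N(2H)$ such repairs, and each lasts at most $2\theta$ on the clock of $x$. Thus $\varepsilon\le2\theta\mathcal N(2H)=\varepsilon/2$, a contradiction.

**Part 3.** A piece is removed no later than the next reset of any flow line in its support. By part 2, its life is short for each such line. By (D), it suffices to prove that pieces have diameter at most $\ell/2$ at creation. We use induction on the repair number. Preliminary pieces have creation index $0$ and satisfy the bound.

Let $P_0$ be created by repair $n_0$. By (6) and induction, its diameter at creation is at most $3\ell$. Let $P_1,P_2,\dots$ be its successive ancestors, with creation indices $n_1>n_2>\cdots$.

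Choose a flow line $x$ in the support of $P_0$. Let $n_*\le n_0$ be the last repair whose core contained $x$. If there is none, which can happen only during initialization, set $n_*=0$ and $t_0=0$. The interval $[t_{n_*},t_{n_0}]$ is short for $x$.

We claim that $P_{K+1}$ does not exist. Suppose it does. We show successively, for $j=0,\dots,K$, that:

- the support of $P_j$, carried by the flow to time $t_{n_*}$, lies within $6(j+1)\ell$ of $x$;
- $n_j>n_*$.

The first assertion for $j=0$ follows from (D). For $j\ge1$, the piece $P_j$ shares a support point with $P_{j-1}$ at time $t_{n_{j-1}}$, and has diameter at most $\ell$ then. That time belongs to the short interval, so (D) again gives the first assertion.

If $n_j\le n_*$, then $P_j$ exists just after step $n_*$. For $n_*=0$, it is preliminary. For $n_*\ge1$, it is supported in $Q_{n_*}$, because $6(K+1)\ell\le D/2$; it was therefore created by that repair. In either case it has no parent, contrary to the existence of $P_{j+1}$. This proves the second assertion.

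At time $t_{n_j}$, the piece $P_j$ lies within $D$ of $x$ and within $\ell$ of $Q_{n_j}$. So the $K+1$ repairs $n_0,\dots,n_K$ are all centered within $6\sqrt d\,D$ of $x$. This contradicts part 1 and proves the claim.

Let $\Delta_j$ be the diameter of $P_j$ at creation. Then (6) and (D) give $\Delta_j\le4\Delta_{j+1}+14r$. The chain ends with a diameter at most $14r$ after at most $K$ steps. Therefore $\Delta_0\le5\cdot4^{K+1}r=\ell/2$.

**Part 4.** The active period of $n$ is short for $z_n$. Its pieces start within $5\sqrt d\,D$ of $z_n$, and any repair made during this period starts at distance at least $HD$. By (D), the pieces stay within $10\sqrt d\,D$ and the centers stay $HD/2$ apart. Since $H\ge20\sqrt d$, the later cube meets none of these pieces. $\square$

For the comparison with the global minimum we need a static estimate. It is a variant of the asymptotics in [16], proved in Appendix B.

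**Lemma 5.** *Uniformly over $L$-Lipschitz probability densities $\rho$ on $\Omega$ with $m\le\rho\le M$,*
$$h^{-2}e_N(\rho)^2\ge\kappa_d\int_\Omega\rho^{1-2/d}-o(1)\qquad(N\to\infty).$$

**Proof of Theorem 1.** Lemma 4 gives $|\mathbf d_i^n|\le CD$ and $|I_n|/N\le CD^d$.

**(a)** Put $\bar V_i=N\int V_t\,d\pi_i$. Jensen's inequality gives
$$\frac1N\sum_i|\bar V_i|^2\le\int|V_t|^2\nu_t.$$
For an active repair $n$, write $g_n=\gamma_t(z_n(t))$. For $i\in I_n$ we have $|\bar V_i-V_t(z_n)|\le CDg_n$. By (7), we may subtract $V_t(z_n)$ in the cross term of $|\mathbf u_i|^2$:
$$\begin{aligned}
\frac1N\sum_{i\in I_n}\big(|\mathbf u_i|^2-|\bar V_i|^2\big)
&=\frac1N\sum_{i\in I_n}\Big(\frac{g_n^2}{\theta^2}|\mathbf d_i^n|^2-\frac{2g_n}\theta\,\mathbf d_i^n\cdot\big(\bar V_i-V_t(z_n)\big)\Big)\\
&\le C\frac{D^{d+2}}{\theta^2}g_n^2\le C\frac{D^2}{\theta^2}\int_{\Omega'\cap B(z_n,D)}\gamma_t^2 .
\end{aligned}$$
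Both the index sets and these balls are disjoint. Consequently
$$\|\mathbf u\|_N^2\le\int|V_t|^2\nu_t+C\frac{D^2}{\theta^2}\int_{\Omega'}\gamma_t^2 .$$
Since $R\ge C_1D/\theta$, inequality (4) proves (a).

**(b)** By (9) and Lemma 4, each agent is within $\ell+CD$ of every point of its piece. Now add $\mathcal W_\infty(\nu_t,\bar\rho_t)\le CR$.

**(c)** Fix $t$. Call a tile *intact* if none of its pieces has been removed. We bound three contributions to (2).

*Agents under repair.* There are at most $C(HD)^{-d}$ active repairs. Thus
$$\|\mathbf p-\mathbf b\|_N^2\le CH^{-d}D^2\le C\varepsilon h^2.\tag{10}$$

*Intact tiles.* The life of an intact tile is short for each of its flow lines. By (5) and (D), its total variance is at most
$$(1+C\varepsilon)\,\hat\nu s^{d+2}e_k(U)^2\le(1+C\varepsilon)\,\kappa_dh^2\,\frac kN\,\hat\nu^{-2/d}.$$
By (D), the flow has compressed its volume by at most a factor $e^{4d\varepsilon}$. Hence $\nu_t\le(1+C\varepsilon)\hat\nu$ on the tile. Since the tile has mass $k/N$, all intact tiles together contribute at most
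$$(1+C\varepsilon)\,\kappa_dh^2\int_{\Omega'}\nu_t^{1-2/d}.\tag{11}$$

*Other pieces.* Let $x$ be a flow line with $\operatorname{dist}(x(t),\partial\Omega')\ge30\sqrt d\,D$. Let $n_*$ be the last repair whose core contained it. The interval $[t_{n_*},t]$ is short. By (D), the line stays at least $15\sqrt d\,D$ from the boundary during this interval.

Let $\mathcal R$ be the set of repairs $n\ge n_*$, up to time $t$, centered within $6\sqrt d\,D$ of $x(t_n)$. There are at most $K$ of them, and their cubes lie in $\Omega'$.

Consider a flow line $y$ with $|y(t)-x(t)|<D/2$ such that
$$\operatorname{dist}(y(t_n),\partial Q_n)>3\ell\qquad\text{for all }n\in\mathcal R.\tag{12}$$
It stays within $D$ of $x$. We claim that, after each repair $n\ge n_*$, every piece whose support contains $y$ belongs to an intact tile. There are two cases.

- Suppose $y(t_n)\in Q_n$, as holds for $n=n_*$. Then $n\in\mathcal R$. By (12), only pieces of new tiles contain $y$ after the repair.
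- Otherwise $y(t_n)$ is more than $3\ell$ from $Q_n$, either by (12) or because $n\notin\mathcal R$. Intact tiles have diameter at most $2r\le\ell$, so those containing $y$ are untouched. New pieces lie within $\ell$ of $Q_n$ and do not contain $y$.

This proves the claim by induction.

The flow lines violating (12) have total mass at most $CK\ell D^{d-1}$. The points $x(t)$ considered above are covered by $CD^{-d}$ balls of radius $D/2$ centered at such points. The omitted boundary layer has mass at most $CD$. So the pieces outside intact tiles have total mass at most $C(\ell/D+D)$. For large $N$, their total variance is at most
$$C\ell^2(\ell/D+D)\le C\varepsilon h^2.\tag{13}$$

Combining (2), (10), (11) and (13) gives
$$\mathcal W_2^2(\mu_t,\nu_t)\le\Big(\kappa_d\int_{\Omega'}\nu_t^{1-2/d}+C\varepsilon\Big)h^2 .$$
Since $R/h$ is fixed, $R^{3/2}=o(h)$. By Lemma 3(4), for large $N$ and uniformly in $t$, the same inequality holds with $\bar\rho_t,\Omega$ in place of $\nu_t,\Omega'$, after increasing $C$.

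Finally, $\int_\Omega\bar\rho_t^{1-2/d}\ge M^{-2/d}$. Lemma 5 therefore gives $\mathcal W_2(\mu_t,\bar\rho_t)\le(1+C\varepsilon)e_N(\bar\rho_t)$. Running the construction with $\varepsilon/C$ proves (c). $\square$

**Corollary 1 (Instantaneous and horizon optimality).** *Let Assumptions 1 and 2 hold, and let $v$ be the minimal field. There are causal laws such that, as $N\to\infty$,*
$$\sup_{t\ge0}\frac{\mathcal W_2(\mu_t,\bar\rho_t)}{e_N(\bar\rho_t)}\to1,\qquad\int_0^T\|\mathbf u\|_N^2\,dt\to\int_0^T\|v_t\|^2dt\quad\text{for every }T.$$
*Any sequence of trajectories whose error tends to zero at every time satisfies $\liminf\int_0^T\|\mathbf u\|_N^2\,dt\ge\int_0^T\|v_t\|^2dt$.*

*Proof.* For any trajectory and any subdivision $(s_j)$ of $[0,T]$,
$$\int_0^T\|\mathbf u\|_N^2\,dt\ge\sum_j\frac{\mathcal W_2^2(\mu_{s_j},\mu_{s_{j+1}})}{s_{j+1}-s_j}.$$
Let $N\to\infty$ and then take the supremum over subdivisions. The right side becomes the integral of the squared metric speed of the target. This proves the last assertion. The first follows from Theorem 1 with $\varepsilon$ tending to zero slowly enough. $\square$

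In particular, the constant $1$ in Theorem 1(a) cannot be lowered.

**Remark 2 (Initial positions and collisions).** Let $\mathbf q(t)$ be the trajectory of Theorem 1. From any initial configuration, the input $\mathbf u=\dot{\mathbf q}-K_x(\mathbf p-\mathbf q)$ with $K_x>0$ satisfies the same bounds up to additive terms of order $e^{-K_xt}$.

Theorem 1 does not itself exclude coincident agents. However, each curve $\mathbf q_i-\mathbf q_j$ has a Lebesgue-null image because $d\ge2$. For a given target, almost every small constant offset of $\mathbf q$ thus removes all collisions without changing the input.

**Remark 3 (Information pattern).** Each repair involves a number of agents bounded independently of $N$. The values $\nu_t(x)$ and $V_t(x)$ use data within distance $O(N^{-1/d})$ of $x$. The function $\gamma_t^2$ is an exponentially weighted average at the same scale. The only optimization is the offline choice of the template. Computing the minimal field $v$ from $\partial_t\bar\rho$ does require a global elliptic solve.

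## 5. Arbitrary Densities and Swarm Sizes

We now drop Assumptions 1 and 2. Continuity of the motion then has a definite price. The analogous quantity for moving $k$-centers is called the topological stability ratio [8].

**Theorem 2 (The factor $\sqrt2$).**

*(a) For every $N$, every $0<\varepsilon\le1/10$ and every target as in Sec. 3, a causal law with access to static global minimizers achieves*
$$\mathcal W_2(\mu_t,\bar\rho_t)\le(\sqrt2+9\varepsilon)\,e_N(\bar\rho_t)\ \text{ for all }t,\qquad\|\mathbf u(t)\|_N\le\frac3\varepsilon\|v_t\|\ \text{ for a.e. }t.$$

*(b) Let $N\ge2$ and $1\le\alpha<\alpha_N:=\sqrt{1+\cos^2(\pi/2N)}$. There is a smooth positive target on $\Omega\times[0,1]$ for which every continuous trajectory has $\mathcal W_2(\mu_t,\bar\rho_t)>\alpha\,e_N(\bar\rho_t)$ at some time.*

*Proof.* **(a)** Put $\mathcal L(t)=\int_0^t\|v_s\|\,ds$. The function $t\mapsto e_N(\bar\rho_t)$ is positive and $1$-Lipschitz with respect to $\mathcal L$.

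Set $s_0=0$ and $E_n=e_N(\bar\rho_{s_n})$. Let $s_{n+1}$ be the first time, possibly infinite, at which $\mathcal L-\mathcal L(s_n)=\varepsilon E_n$. These times do not accumulate. Choose minimizers $\mathbf q^n$ at the times $s_n$ and label consecutive ones optimally. Then
$$\|\mathbf q^n-\mathbf q^{n-1}\|_N\le E_{n-1}+\varepsilon E_{n-1}+E_n\le2(1+\varepsilon)E_{n-1}.$$

Rest at $\mathbf q^0$ on $[s_0,s_1]$, where the error ratio is at most $(1+\varepsilon)/(1-\varepsilon)$. For $n\ge1$, move from $\mathbf q^{n-1}$ to $\mathbf q^n$ on $[s_n,s_{n+1}]$, linearly in $\mathcal L$. The speed bound follows from $E_n\ge(1-\varepsilon)E_{n-1}$.

At each such time, $\mathbf p$ is within $(1+\varepsilon)E_{n-1}$ of $\mathbf q^j$ for $j=n-1$ or $j=n$. Since $\mathbf q^j$ consists of barycenters, (2) gives
$$\mathcal W_2(\mu_t,\bar\rho_{s_j})\le\sqrt2(1+\varepsilon)E_{n-1}.$$
Also $\mathcal L(t)-\mathcal L(s_{n-1})\le2.1\,\varepsilon E_{n-1}$. The error ratio is therefore at most
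$$\frac{\sqrt2(1+\varepsilon)+2.1\varepsilon}{1-2.1\varepsilon}\le\sqrt2+9\varepsilon .$$

**(b)** Identify a coordinate plane with $\mathbb C$. After translating and scaling, its unit circle lies in the interior of $\Omega$.

Put $\beta_0=\pi/(2N)$. For $0\le\beta\le2\beta_0$, let $\lambda_\beta$ be uniform on the $2N$ atoms $e^{\mathrm i(2\pi j/N\pm\beta)}$, counted with multiplicity. The product of the atoms is $1$. With $\beta'=\min(\beta,2\beta_0-\beta)$, pairing nearest atoms gives $e_N(\lambda_\beta)\le\sin\beta'$.

Let $\Pi(\mathbf p)$ be the product of the complex components of the agents. We claim that
$$\operatorname{Re}\Pi(\mathbf p)=0\quad\Longrightarrow\quad\mathcal W_2^2(\mu_{\mathbf p},\lambda_\beta)\ge1-\cos^2\beta'\cos^2\beta_0.\tag{14}$$

By Birkhoff's theorem, some optimal plan gives each agent $j$ two atoms $e^{\mathrm i(\varphi_j\pm\beta_j)}$, with $\beta'\le\beta_j\le\pi/2$. The product condition gives $\sum_j\varphi_j\in\pi\mathbb Z$.

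Write the complex component of agent $j$ as $r_je^{\mathrm i(\varphi_j+\vartheta_j)}$. The hypothesis of (14) gives $\sum_j\vartheta_j\in\pi/2+\pi\mathbb Z$. If some $r_j$ vanishes, we choose its angle to arrange this. The mean cost of agent $j$ is at least
$$1+r_j^2-2r_j\cos\beta_j\cos\vartheta_j\ge1-\cos^2\beta'\cos^2\vartheta_j .$$

Set $w_j=e^{2\mathrm i(\vartheta_1+\dots+\vartheta_j)}$, so that $w_N=-w_0$. The antiperiodic shift on $\mathbb C^N$ is unitary, and its eigenvalues are the $N$th roots of $-1$. Hence
$$\sum_j\cos2\vartheta_j=\operatorname{Re}\sum_jw_j\bar w_{j-1}\le N\cos(\pi/N).$$
Equivalently, the mean of $\cos^2\vartheta_j$ is at most $\cos^2\beta_0$. This proves (14).

The right side of (14) equals $\sin^2\beta'+\cos^2\beta'\sin^2\beta_0$. It is at least $\alpha_N^2\sin^2\beta'$ and at least $\sin^2\beta_0$. On $\{\operatorname{Re}\Pi=0\}$ we therefore have
$$\mathcal W_2(\mu_{\mathbf p},\lambda_\beta)-\alpha\,e_N(\lambda_\beta)\ge(1-\alpha/\alpha_N)\sin\beta_0>0 .$$

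Let $\bar\rho_t$ be a fine mollification of $\lambda_{2\beta_0t}$, mixed with a small uniform density. This changes $\mathcal W_2$ and $e_N$ by uniformly small amounts, so the gap stays positive.

A trajectory with ratio at most $\alpha$ must start close to the $N$th roots of $1$ and end close to the $N$th roots of $-1$. At these configurations $\Pi$ equals $(-1)^{N-1}$ and $(-1)^N$. By continuity the trajectory meets $\{\operatorname{Re}\Pi=0\}$, a contradiction. $\square$

Since $\alpha_N\to\sqrt2$, no smaller factor works for all $N$ and all densities. Part (b) also shows that the exact one-dimensional tracking of [15, Theorem 2] is impossible in general for every $d\ge2$ and $N\ge2$. The density bounds of these examples depend on $N$, so they do not conflict with Theorem 1.

## 6. Conclusions

For uniformly positive and uniformly Lipschitz targets on a convex domain, a large swarm can stay arbitrarily close to the globally optimal error at all times. It needs no more kinetic energy than the target itself. Without the Lipschitz condition, two-sided density bounds still give the optimal order and the same effort bound. Without density bounds, the sharp universal factor is $\sqrt2$.

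The constants in the construction are large, and we make no claim about its performance for moderate $N$. Speed limits for individual agents, guaranteed separation distances and a fully distributed implementation remain open.

## Appendix A. Proof of Lemma 3

We mollify the target and fold the escaping mass back across a rounded boundary. Let $a$ be a large dimensional constant and put $R_0=1/a$.

Fix $t$ and write $\rho=\bar\rho_t$. In Steps 1–3, dilate space by $1/R$, keeping the values of $\rho$ and $v$, so that $R=1$. By (1), a ball of radius $r\le1$ centered in $\Omega$ meets it in volume at least $cr^d$. The same holds for the set $\Omega'$ defined below.

**Step 1: the fold.** Let $\eta$ be the probability density proportional to $\exp(-\sqrt{1+|z|^2})$, so that $|\nabla\eta|\le\eta$. Put
$$\delta=\operatorname{dist}(\cdot,\Omega),\qquad f=\delta*\eta,\qquad\mathbf A=\nabla^2f,\qquad\beta=2+\int|z|\,\eta .$$
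The function $\delta$ is convex and $1$-Lipschitz, so its Hessian is a positive semidefinite measure. Thus, for unit vectors $e$,
$$\delta\le f\le\delta+\beta-2,\quad|\nabla f|\le1,\quad0\preceq\mathbf A\preceq\mathbf I,\quad-\mathbf A\preceq\partial_e\mathbf A\preceq\mathbf A.\tag{15}$$

The identity minus the projection onto $\Omega$ is $1$-Lipschitz. For $y\notin\Omega$ and almost every $z$, this gives $|\nabla\delta(y-z)-\nabla\delta(y)|\le2|z|/\delta(y)$. Integrating against $\eta$ and $\nabla\eta$ yields
$$|\nabla f(y)-\nabla\delta(y)|+|\mathbf A(y)|\le4\beta/\delta(y).\tag{16}$$

Set $\zeta=f-a$, $\Omega'=\{\zeta\le0\}$ and $S=\{0\le\zeta<\beta\}$. Then $\Omega\subset\Omega'\subset\{\delta\le a\}$. Define
$$\Phi=\mathrm{id}-\tfrac32\zeta\nabla f,\qquad\nabla\Phi=\mathbf I-\mathbf B,\qquad\mathbf B=\tfrac32(\nabla f\nabla f^\top+\zeta\mathbf A).$$

Let $y\in S$ and $n=\nabla\delta(y)$. By (16), on $B(y,3\beta)$ the matrix $\nabla\Phi$ differs by $O(1/a)$ from the fixed invertible matrix $\mathbf I-\frac32nn^\top$. Points of $S$ move by less than $3\beta/2$, so $\Phi$ is injective on $S$.

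Taylor's formula gives $\zeta\circ\Phi=(-\frac12+O(1/a))\zeta$ on $\{|\zeta|<\beta\}$. Thus $\Phi$ fixes $\partial\Omega'$ and exchanges its two sides. In particular, $\Phi(S)$ is a relatively open subset of $\Omega'$. The inverse $\Psi:\Phi(S)\to S$ has bounded first and second derivatives.

On $S$ we have $0\preceq\mathbf B\preceq\frac74\mathbf I$, and hence
$$|(\mathbf I-\mathbf B)\xi|^2\le|\xi|^2-\tfrac14\xi^\top\mathbf B\xi.\tag{17}$$
Let $F$ be the Lipschitz map equal to the identity on $\Omega'$ and to $\Phi$ on $S$.

For a fixed vector $\xi$, put $\mathcal E_\xi=(\nabla f\cdot\xi)^2+\xi^\top\mathbf A\xi$. By (15), both $|\mathbf A\xi|^2$ and $|(\partial_e\mathbf A)\xi|^2$ are at most $\xi^\top\mathbf A\xi$. Differentiation now gives
$$|\nabla\mathcal E_\xi|\le C\mathcal E_\xi\ \text{ on }\mathbb R^d,\qquad|\mathbf B\xi|^2+|\nabla(\mathbf B\xi)|^2\le C\mathcal E_\xi\ \text{ on }S.\tag{18}$$
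In particular, the values of $\mathcal E_\xi$ at points a bounded distance apart are comparable.

**Step 2: the reference.** Let $g$ be a smooth radial probability density, positive exactly on $B(0,a+1)$. Put $\tilde\rho=\rho*g$ and $w=(\rho v)*g$. Both are supported in $\{\zeta\le\beta-1\}$.

With $J=|\det\nabla\Psi|$, define on $\Omega'$
$$\nu=\tilde\rho+J\,\tilde\rho\circ\Psi,\qquad\nu V=w+J\,\big((\mathbf I-\mathbf B)w\big)\circ\Psi .$$
The second terms have compact support in $\Phi(S)$, so their extensions by zero are smooth on $\Omega'$.

These formulas say that $\nu=F_\#\tilde\rho$ and $\nu V=F_\#(\nabla F\,w)$. Convolution and this push-forward preserve (3). We have $\tilde\rho\ge c$ on $\{\delta\le a\}$, and all mass moves a bounded distance. This proves part 1.

Consider the measure $d\sigma=\rho(x)g(y-x)\,dx\,dy$. Under it, $V(F(y))$ is the conditional mean of $\nabla F(y)v(x)$ given $F(y)$. Orthogonality and (17) give
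$$G:=\int|v|^2\rho-\int|V|^2\nu\ge\int_{y\in\Omega}|v(x)-V(y)|^2d\sigma+\frac14\int_{y\in S}v(x)^\top\mathbf B(y)v(x)\,d\sigma.\tag{19}$$

**Step 3: the saving controls the strain.** For each fixed $\lambda$,
$$\iint_{x,x'\in\Omega,\ |x-x'|\le\lambda}|v(x)-v(x')|^2\,dx\,dx'\le C(\lambda)G.\tag{20}$$
For $\lambda=1$, insert $V((x+x')/2)$, change variables, and use the first term of (19). Inserting $v((x+x')/2)$ then doubles the admissible $\lambda$. Convexity keeps these midpoints in $\Omega$.

For $z\in\Omega'$, let $\xi_z$ be the Lebesgue mean of $v$ on $U_z=\Omega\cap B(z,3a)$, and put $O(z)=\int_{U_z}|v-\xi_z|^2$. Since $|U_z|\ge c$, (20) gives $\int_{\Omega'}O\le CG$.

With $w'=(\rho(v-\xi_z))*g$,
$$\nu(V-\xi_z)=w'+J\,\big((\mathbf I-\mathbf B)w'\big)\circ\Psi-J\,(\tilde\rho\,\mathbf B\xi_z)\circ\Psi .$$
We have $|w'|^2+|\nabla w'|^2\le CO(z)$ on $B(z,1+2\beta)$. Let $Z$ be the set of points of $\Omega'$ within $1+2\beta$ of $\partial\Omega'$. The last term above vanishes on $B(z,1)$ unless $z\in Z$. Therefore (18) and part 1 imply
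$$\Lambda(z):=\sup_{\Omega'\cap B(z,1)}|\nabla V|^2\le CO(z)+C\mathbf 1_Z(z)\,\mathcal E_{\xi_z}(z).\tag{21}$$

For $z\in Z$, take a nearest point $y_0\in\partial\Omega'$, and let $x_0$ be its projection onto $\Omega$. Consider the pairs
$$x\in\Omega\cap B(x_0,\tfrac15),\qquad y\in B\big(y_0+\tfrac12\nabla f(y_0),\tfrac15\big).$$
They satisfy $x\in U_z$, $|x-y|\le a+0.9$ and $\frac15\le\zeta(y)\le\frac7{10}$. Hence $g(y-x)\ge c$ and $\mathcal E_\xi(y)\le C\xi^\top\mathbf B(y)\xi$ for every $\xi$. By (18),
$$\mathcal E_{\xi_z}(z)\le C\,v(x)^\top\mathbf B(y)v(x)+C|v(x)-\xi_z|^2 .$$
Average over these pairs and integrate over $z\in Z$. Each pair is used only by points $z$ within $3a$ of $x$. Thus (19) and (21) give $\int_{\Omega'}\Lambda\le CG$.

Define
$$\gamma(x)^2=C\int_{\Omega'}e^{-|x-z|}\Lambda(z)\,dz .$$
For a large constant $C$ we have $\gamma\ge|\nabla V|$. Also $\gamma(x)\le e^{|x-y|/2}\gamma(y)$ and $\int_{\Omega'}\gamma^2\le CG$. The defining formulas bound $|V|$ and $\gamma$ by a multiple of $\|v\|$. Undoing the dilation, and dividing $\gamma$ by $R$, proves parts 2 and 3.

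**Step 4: Lipschitz targets.** Return to the original scale. The construction gives a coupling $(X,Y)$ of $\rho$ and $\nu$ whose density is at most $CR^{-d}\mathbf 1_{|x-y|\le CR}$. The flux
$$\mathcal J=\int_0^1\mathbb E\big[(Y-X)\,\delta_{X+s(Y-X)}\big]\,ds$$
is supported in $\Omega'$ and satisfies $\nabla\cdot\mathcal J=\rho-\nu$ and $|\mathcal J|\le CR$.

Outside a boundary layer of volume at most $CR$, neither the boundary nor the fold is involved. There, with $g_R$ the rescaled kernel,
$$\mathcal J(x)=\int_0^1\!\!\int z\,g_R(z)\rho(x-sz)\,dz\,ds .$$
Symmetry of $g_R$ gives $|\mathcal J|\le CLR^2$ at these points, where also $|\nu-\rho|\le CLR$. Hence $\|\mathcal J\|_{L^2}\le C_LR^{3/2}$ and $\|\nu-\rho\|_{L^1}\le C_LR$.

The path $(1-s)\rho+s\nu$ has flux $\mathcal J$ and density at least $cs$ on $\Omega'$. Its Wasserstein length is therefore at most $\int_0^1(cs)^{-1/2}\|\mathcal J\|_{L^2}\,ds$. This proves part 4. $\square$

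## Appendix B. Proof of Lemma 5

For large $N$, Lemma 1 with $A=\Omega$ gives $e_N(\rho)\le Ch$. Take a minimizer $\mathbf p$. Its positions are distinct, since splitting a shared cell by a hyperplane would lower the cost. Its Laguerre cells $\mathcal V_i\subset\Omega$ are convex and contain their barycenters $\mathbf p_i$.

Put $\ell_i=\operatorname{diam}\mathcal V_i$. We first show that
$$\frac1N\sum_i\ell_i^2\le Ch^2,\qquad\max_i\ell_i\le Ch^{2/(d+2)}.\tag{22}$$

Choose $x_0\in\mathcal V_i$ with $\lambda:=|x_0-\mathbf p_i|\ge\ell_i/2$. The set $x_0+\frac14(\mathcal V_i-x_0)$ has mass at least $c/N$ and lies at least $\ell_i/4$ from $\mathbf p_i$. This proves the first bound.

For the second, we use monotonicity as in [3]. If $x\in\mathcal V_j$ lies within $\lambda/8$ of $(x_0+\mathbf p_i)/2$, then
$$(\mathbf p_j-x)\cdot(x-x_0)\ge(\mathbf p_i-x)\cdot(x-x_0)\ge\lambda^2/5 .$$
All such points are transported at least $\lambda/5$. By (1), $c\lambda^{d+2}\le e_N(\rho)^2$, which proves (22).

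Fix a small $\sigma>0$ and a cubic grid of side $\sigma$. Call a cell *cut* if it meets a grid hyperplane. Under a uniformly random shift, cell $i$ is cut with probability at most $d\ell_i/\sigma$. By (22), some shift satisfies
$$\frac1N\sum_{i\text{ cut}}\ell_i^2=o(h^2).\tag{23}$$
Here and below, $\sigma$ is fixed as $N\to\infty$, and the errors are uniform in $\rho$.

Consider the grid cubes $Q$ whose concentric doubles lie in $\Omega$. They cover all but volume $C\sigma$. For large $N$, each has a concentric enlargement $Q^+$, of side between $\sigma+\sigma^2$ and $\sigma+2\sigma^2$, whose mass is a multiple of $1/N$.

Keep the uncut cells inside $Q$. Partition the rest of $\rho|_{Q^+}$ by Lemma 1, with $A=Q^+\setminus\operatorname{int}Q$ and $r=Ch$. A point of $Q$ in a cut cell $\mathcal V_i$ is within $\ell_i$ of $A$. By (22), the remainder has mass at most $C\sigma^{d+1}+o(1)$. Its pieces thus have total variance at most
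$$C\sum_{i\text{ cut}}\ell_i^2\,\rho(\mathcal V_i\cap Q)+Ch^2\big(\sigma^{d+1}+o(1)\big).\tag{24}$$

By Lemma 2, a $(1+C_L\sigma)$-Lipschitz map sends $\rho|_{Q^+}$ to a constant density $\hat\rho$ on $Q^+$. By scaling and the definition of $\kappa_d$, every partition of this constant density has total variance at least $\kappa_dh^2\hat\rho^{1-2/d}|Q^+|$. Our partition of $\rho|_{Q^+}$ therefore has total variance at least
$$(1-C_L\sigma)\,\kappa_dh^2\int_Q\rho^{1-2/d}.$$

Subtract (24), sum over $Q$, and use (23). This gives
$$h^{-2}e_N(\rho)^2\ge\kappa_d\int_\Omega\rho^{1-2/d}-C_L\sigma-o(1).$$
Since $\sigma$ is arbitrary, the lemma follows. $\square$
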